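\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theo}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{ex}[propo]{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\mb}{\mathbf}

\begin{document}
\title{Real eigenvector counts of tight frame tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular simplex tensor of odd order $d\ge3$ on $\R^n$ has exactly $2^n-1$ real eigenvectors up to scaling. We study how much of this count survives when the simplex is replaced by an arbitrary unit-norm tight frame of $n+s$ vectors, with weights between $\frac12$ and $1$. For fixed odd $d\ge3$, large $n$ and $3\le s\le\kappa_0n$, where $\kappa_0>0$ is an absolute constant, we prove that the least possible number is $\exp(\Theta(n\log s/\sqrt s))$. Any $\kappa<1$ can take the place of $\kappa_0$ once $d$ is large enough in terms of $\kappa$, whereas for $s=n$ the least number is one. Equiangular tight frames of bounded redundancy obey the same lower bound. For suitable signs and weights they attain it, up to the constant in the exponent. In even order $d\ge4$, by contrast, the count is at least $2^{n+s-2}$ whenever $1\le s\le c_dn/\log n$.
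\end{abstract}

\section{Introduction}
Symmetric tensors appear as higher moments in statistics and as homogeneous objective functions in optimization. They are commonly represented by a decomposition
\begin{equation}\label{eq:T}
\T=\sum_{k=1}^r\lambda_k\mb v_k^{\otimes d}
\end{equation}
with unit vectors $\mb v_k\in\R^n$. The normalized real eigenvectors of $\T$ are the critical points of its energy on the unit sphere. We count them up to sign, that is, we count real \emph{eigenlines}. A generic tensor of order $d\ge3$ has $((d-1)^n-1)/(d-2)$ complex eigenlines \cite{CS13}, and all of them can be real \cite{Koz18}. In odd order, however, there may be just one real eigenline, so lower bounds require some structure. For $n\le3$, such bounds can be read off from the real zero set of the energy \cite{Mac16}.

The best understood structure is orthogonality. If the $\mb v_k$ form an orthonormal basis and the weights are nonzero, all eigenvectors are known \cite{Rob16}, and there are $2^n-1$ real eigenlines for each odd $d\ge3$. Oeding, Robeva and Sturmfels \cite{ORS16} introduced the larger class of fradeco tensors, in which the $\mb v_k$ form a unit-norm tight frame. Later work has concentrated on the attracting fixed points of the tensor power iteration, for instance for equiangular frames \cite{MRU22} and for the regular simplex \cite{WGZ23}. For $d=4$ and incoherent frames of small redundancy, Qu et al.\ \cite{Qu19} show that critical points far from the generators have a direction of ascent, but they do not count these points.

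Our starting point is the work of Czapli\'nski, Raasch and Steinberg \cite{CRS22}, who enumerate all real eigenvectors of the regular simplex tensor, where $r=n+1$ and $\lambda_k=1$. For odd $d$, their list again consists of $2^n-1$ lines. They propose to pass to unequal weights, larger equiangular sets and general tight frames, and they ask which tensors have repelling eigenvectors. The two known counts might suggest that every tight frame with redundancy $r/n$ close to one produces exponentially many real eigenvectors. On the other hand, Siu \cite{Siu26} found that in the orthogonal case the critical points are typically paired at nearby critical values, which hints that they may be easy to cancel.

We show that the exponential count does not persist, and we find the rate that replaces it. Let $N_d(n,s)$ be the least number of real eigenlines of \eqref{eq:T} over all unit-norm tight frames of $r=n+s$ vectors and all weights $\lambda_k\in[\frac12,1]$. Our main result, Theorem \ref{theo:main}, states that
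\begin{equation}\label{eq:main}
c\,\frac{n\log s}{\sqrt s}\le\log N_d(n,s)\le C\,\frac{n\log s}{\sqrt s},\qquad 3\le s\le\kappa n,
\end{equation}
for odd $d$ and large $n$, with $c=c(\kappa)>0$ and $C=C(d)$. This holds for every odd $d\ge3$ if $\kappa$ is a small absolute constant, and for every $\kappa<1$ if $d\ge d_0(\kappa)$. In this range, an exponential lower bound therefore holds only for bounded $s$. For $s$ proportional to $n$, the minimum is $\exp(\Theta(\sqrt n\log n))$. The lower bound counts only eigenvectors that are unstable under the power iteration. The upper bound is attained with equal weights whenever $s$ divides $n-1$. To our knowledge, no superpolynomial lower bound was previously known for general tight frames in this range.

Restrictions on the redundancy and on the weights are necessary. For all odd $d\ge3$ we prove that $N_d(n,n)=1$, and that very unequal weights can also reduce the count to one. A binary fradeco quintic with a single real eigenline already appears in \cite[Section 5.1]{ORS16}. The parity of $d$ matters as well: for even $d\ge4$ and $1\le s\le c_dn/\log n$, we prove that $N_d(n,s)\ge2^{n+s-2}$.

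The rate in \eqref{eq:main} comes from the Welch bound $\alpha$, which is of order $\sqrt s/n$. Most sets of about $c/\alpha$ frame vectors support an eigenvector. Conversely, if one frame vector has inner product $+\alpha$ with all the others, no eigenvector can have more than $C/\alpha$ large frame coefficients. We label solutions by the branches of a scalar equation, an idea familiar from weakly coupled oscillators \cite{MA94} and from the landscape analysis in \cite{Qu19}. The difficulty here is that the coupling need not be weak in the maximum norm, since its absolute row sums can be of order $\sqrt s$.

Section \ref{sec:prelim} fixes the notation and lists the quoted results. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:upper} constructs tensors with few eigenvectors. In Section \ref{sec:sharp} we combine the two and examine the hypotheses.

\section{Preliminaries and notation}\label{sec:prelim}
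Throughout, $n\ge2$, $d\ge3$ and $p:=d-1$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\mb e_k$ for the unit vectors and $\mb 1$ for the all-ones vector. Subvectors and principal submatrices are denoted by $\mb a_S$ and $\mb E_{SS}$.

\subsection{Frames and frame tensors}
By a \emph{frame} we always mean a unit-norm tight frame of $r=n+s$ vectors, $s\ge1$. Thus $\mb V=(\mb v_1\cdots\mb v_r)\in\R^{n\times r}$ has unit columns and $\mb V\mb V^\top=\rho\mb I$. We use the parameters
\begin{equation*}
\rho=\frac rn,\qquad\sigma:=\sqrt{\frac sn},\qquad\alpha:=\sqrt{\frac{s}{n(r-1)}}.
\end{equation*}
Write the Gramian as $\mb G=\mb V^\top\mb V=\mb I+\mb E$. Then $\mb G^2=\rho\mb G$, and $\mb Q:=\mb I-\mb G/\rho$ is the orthogonal projector onto $\ker\mb V$. Hence
\begin{equation}\label{eq:E}
\|\mb E\mb e_k\|=\sigma,\qquad\|\mb E\|=\max\{1,\sigma^2\},\qquad\|\mb Q\mb e_k\|=\sqrt{s/r}\le\sigma.
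\end{equation}
The \emph{coherence} $\max_{k,i}|E_{ki}|$ is at least the Welch bound $\alpha$, with equality exactly for \emph{equiangular} frames. Since $|Q_{ki}|\le s/r$, we also have
\begin{equation}\label{eq:coh}
\max_{k,i}|E_{ki}|\le s/n.
\end{equation}
A \emph{frame tensor} is a tensor \eqref{eq:T} generated by a frame, with all weights in $[\frac12,1]$. We put $\theta_k:=\lambda_k^{-1/(p-1)}$, so that $1\le\theta_k\le2^{1/(p-1)}\le2$.

\subsection{Tensor eigenvalues and the power iteration}
For $\mb x\in\R^n$, let $\mb y=\mb V^\top\mb x$ be its vector of frame coefficients. A vector $\mb x\ne\mb 0$ is an \emph{eigenvector} with eigenvalue $\mu\in\R$ if
\begin{equation*}
\T\cdot\mb x^p:=\sum_{k=1}^r\lambda_ky_k^p\,\mb v_k=\mu\mb x.
\end{equation*}
Let $N(\T)\le\infty$ be the number of real eigenlines. Then $N_d(n,s)$ is the minimum of $N(\T)$ over all frame tensors with parameters $d,n,s$.

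The power iteration map is $\varphi(\mb x)=\T\cdot\mb x^p/\|\T\cdot\mb x^p\|$. For an eigenpair with $\mu>0$, consider
\begin{equation}\label{eq:H}
\mb H:=\frac1\mu\sum_{k=1}^rp\lambda_ky_k^{p-1}\,\mb v_k\mb v_k^\top.
\end{equation}
We have $\mb H\mb x=p\mb x$. The Jacobian $\varphi'(\mb x/\|\mb x\|)$ vanishes on $\mb x$ and agrees with $\mb H$ on $\mb x^\perp$, see \cite[Section 4]{CRS22}. We call the eigenline \emph{unstable} if this Jacobian has spectral radius greater than one, which is the test for non-robustness used in \cite{CRS22}. It suffices that $\mb H$ has two eigenvalues greater than one, counted with multiplicity.

\subsection{Auxiliary results}
We will use the following known facts.
\begin{enumerate}[(F1)]
\item (Schur test) A nonnegative matrix with row sums at most $R_1$ and column sums at most $R_2$ has norm at most $\sqrt{R_1R_2}$. Also, $|X_{ki}|\le Y_{ki}$ for all $k,i$ implies $\|\mb X\|\le\|\mb Y\|$.
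\item (\cite[Section 5.2]{BLM13}) Let $\mb z$ be uniform on $\{\pm1\}^r$, and let $\mb z^{(i)}$ be $\mb z$ with the $i$-th sign flipped. If $\sum_i(f(\mb z^{(i)})-f(\mb z))^2\le R^2$ everywhere, then $\mathbb P(|f-\E f|>t)\le2e^{-t^2/(2R^2)}$ for $t>0$.
\item (Area formula, \cite[Section 3.3]{EG15}) If $U\subset\R^j$ is open, $\Lambda:U\to\R^j$ is locally Lipschitz and $\mathcal B\subset\R^j$ is a Borel set, then $\int_{\mathcal B}\#\Lambda^{-1}(\lambda)\,\mathrm d\lambda=\int_{\Lambda^{-1}(\mathcal B)}|\det\Lambda'|$.
\item (\cite{Mil64}) The common zero set in $\R^m$ of polynomials of degree at most $p$ has at most $p(2p-1)^{m-1}$ connected components.
\item (\cite{Mim90}) For $m\ge2$ and $L\ge m+3$, there is a spherical $2$-design of $L$ points in $\R^m$, that is, a unit-norm tight frame of $L$ vectors with sum zero.
\end{enumerate}

\section{Lower bounds for the number of eigenpairs}\label{sec:lower}
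\subsection{Generic theory}
In this subsection $d$ may have either parity. We fix $b\ge1$ and put
\begin{equation*}
\eta:=\frac1{30b^2},\qquad K:=26b.
\end{equation*}
Suppose that $\mb a\in\R^r$ solves
\begin{equation}\label{eq:a}
a_k=\lambda_k\big(a_k+(\mb E\mb a)_k\big)^p,\qquad1\le k\le r.
\end{equation}
Then $\mb x=\mb V\mb a$ has $\mb y=\mb a+\mb E\mb a$, and so $\T\cdot\mb x^p=\mb x$. We first examine a single equation of this system.

\begin{lemma}\label{lemma:branches}
There is $\kappa_0(b)>0$ with the following property. For each $0<\kappa<1$ there are $d_0\ge3$, $\gamma\in(0,\frac16]$ and $\tau\in(0,1)$, depending only on $b$ and $\kappa$, with $d_0=3$ if $\kappa\le\kappa_0(b)$, such that for all $d\ge d_0$,
\begin{equation*}
\bar\kappa:=2^{1/(p-1)}\kappa\le\tau-3\gamma.
\end{equation*}
Moreover, for $d\ge d_0$ and $\lambda\in[\frac12,1]$, the equation $a=\lambda(a+u)^p$ has smooth solutions $a=\chi(u)$ and $a=\psi(u)$ on $[-\tau,\tau]$ with the following properties, where $w:=p\lambda(a+u)^{p-1}$.
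\begin{enumerate}[(i)]
\item $\chi(0)=\chi'(0)=0$, $|\chi'|\le\eta$, $|\chi''|\le4$, and $|w|\le\eta/2$ along $\chi$.
\item $\psi(0)=\lambda^{-1/(p-1)}$, $|\psi'|\le3$, and $w\ge\frac32$ along $\psi$.
\item $|\chi(u)|\le\eta_1|u|$ for $|u|\le\bar\kappa$, where $\eta_1:=\gamma/(8Kb^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $y=a+u$, the equation reads $h(y):=y-\lambda y^p=u$, and $h'=1-w$. Along any branch with $w\ne1$,
\begin{equation*}
\frac{\mathrm da}{\mathrm du}=\frac w{1-w},\qquad
\frac{\mathrm d^2a}{\mathrm du^2}=\frac{p(p-1)\lambda y^{p-2}}{(1-w)^3}.
\end{equation*}
Put $u_p:=(\frac3{2p})^{1/(p-1)}(1-\frac3{2p})$. Then $u_p\ge\frac18$, and $u_p\to1$ as $p\to\infty$. Assume that $t\in(0,1)$ and $\tau$ satisfy
\begin{equation}\label{eq:t}
pt^{p-1}\le\eta/2,\qquad p(p-1)t^{p-2}\le2,\qquad\tau\le\min\{t-t^p,u_p\}.
\end{equation}
On $[-t,t]$, the function $h$ is increasing and its range contains $[-\tau,\tau]$. Inverting it there gives $\chi$ and (i). On the half-line $\{y>0:w\ge\frac32\}$, the function $h$ decreases from a value of at least $u_p$ to $-\infty$. Inverting it there gives $\psi$ and (ii).

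The choice $t=\eta/4$, $\tau=t/2$, $\gamma=\tau/4$ satisfies \eqref{eq:t} for all $p\ge2$. With this $\gamma$, define $\kappa_0(b):=\eta_1/4$. If $\kappa\le\kappa_0(b)$, then $\bar\kappa\le\eta_1/2\le\gamma=\tau-3\gamma$, and (iii) follows from $|\chi(u)|\le2u^2$.

For any other $\kappa<1$, take $\gamma=(1-\kappa)/6$, $\tau=\kappa+4\gamma$ and $t=\kappa+5\gamma$. For all large $p$ we then have \eqref{eq:t}, $\bar\kappa\le\kappa+\gamma$ and $|\chi'|\le2pt^{p-1}\le\eta_1$.
\end{proof}

For the rest of this subsection, $\T$ is a frame tensor with $s\le bn$, coherence at most $\kappa$ and order $d\ge d_0(b,\kappa)$. In particular $\sigma^2\le b$, $\|\mb E\|\le b$ and $\rho\le2b$. Let $\chi_k,\psi_k$ be the branches for $\lambda=\lambda_k$, extended continuously to $\R$ by constants. They are Lipschitz with constants $\eta$ and $3$, and
\begin{equation}\label{eq:chi}
|\chi_k(u)|\le2u^2,\qquad|\chi_k(u)-\chi_k(u')|\le4\max\{|u|,|u'|\}\,|u-u'|.
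\end{equation}
For $S\subset\{1,\ldots,r\}$, define $\Phi_S:\R^r\to\R^r$ by
\begin{equation*}
\Phi_S(\mb a)_k:=\begin{cases}\psi_k((\mb E\mb a)_k),&k\in S,\\ \chi_k((\mb E\mb a)_k),&k\notin S.\end{cases}
\end{equation*}

\begin{lemma}\label{lemma:contraction}
Let $S\ne\emptyset$ and $\|\mb E_{SS}\|\le\eta$.
\begin{enumerate}[(i)]
\item $\Phi_S$ has a unique fixed point $\mb a^S$, and $\|\mb a^S-\mb a\|\le K\|\Phi_S(\mb a)-\mb a\|$ for all $\mb a\in\R^r$.
\item If $\|\mb E\mb a^S\|_\infty\le\tau$, then $\mb V\mb a^S$ spans an eigenline. This line determines $S$, and it is unstable if $|S|\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The norm $\|\mb a\|_*:=\|\mb a_S\|+12b\|\mb a_{S^c}\|$ lies between $\|\mb a\|$ and $13b\|\mb a\|$. Let the parts of $\mb a-\mb a'$ on $S$ and $S^c$ have norms $\xi$ and $\xi'$. Then
\begin{align*}
\|\Phi_S(\mb a)-\Phi_S(\mb a')\|_*
&\le3(\eta\xi+b\xi')+12b\cdot\eta b(\xi+\xi')\\
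&\le15\eta b^2\xi+\big(\tfrac14+\eta b\big)12b\xi'
\le\tfrac12\|\mb a-\mb a'\|_*.
\end{align*}
Banach's fixed point theorem gives the claim.

(ii) Under this assumption $\mb a^S$ solves \eqref{eq:a}, so $\mb x=\mb V\mb a^S$ satisfies $\T\cdot\mb x^p=\mb x$. The numbers $w_k=p\lambda_ky_k^{p-1}$ are at least $\frac32$ on $S$ and at most $\eta/2$ in modulus elsewhere. In particular $\mb x\ne\mb 0$. A nonzero multiple $t\mb x$ has eigenvalue $1$ only if $t^{p-1}=1$, so the line determines the $w_k$ and hence $S$. Finally,
\begin{equation*}
\mb H\succeq\frac32\sum_{k\in S}\mb v_k\mb v_k^\top-\frac{\eta\rho}2\,\mb I.
\end{equation*}
The nonzero eigenvalues of the sum are those of $\mb I+\mb E_{SS}$. Therefore $\mb H$ has $|S|$ eigenvalues that are at least $\frac32(1-\eta)-\eta b>1$.
\end{proof}

It remains to verify the condition $\|\mb E\mb a^S\|_\infty\le\tau$ for many sets $S$. We will approximate $\mb a^S$ by $\sum_{i\in S}\mb a^{\{i\}}$. The summands exist because $E_{ii}=0$.

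\begin{lemma}\label{lemma:single}
Let $\mb A$ be the matrix with columns $\mb a^{\{1\}},\ldots,\mb a^{\{r\}}$, and let $\mb M:=\mb E\mb A$. Then $|M_{ki}|\le\tau-2\gamma$ for all $k,i$, the rows of $\mb M$ have norm at most $36b\sigma$, and $\|\mb M\|\le36b^2$.
\end{lemma}
\begin{proof}
Write $\mb A=\diag(\theta_i)+\mb B$. The vector $\Phi_{\{i\}}(\theta_i\mb e_i)-\theta_i\mb e_i$ has $i$-th entry zero, and its other entries are $\chi_k(\theta_iE_{ki})$. By Lemma \ref{lemma:branches}(iii), its norm is at most $2\eta_1\sigma$. By Lemma \ref{lemma:contraction}(i), every column of $\mb B$ thus has norm at most
\begin{equation*}
\beta:=2K\eta_1\sigma=\frac{\gamma\sigma}{4b^2}\le1.
\end{equation*}
Together with \eqref{eq:E}, this gives $|M_{ki}|\le\bar\kappa+\sigma\beta\le\tau-2\gamma$.

For $k\ne i$, the fixed point equation and \eqref{eq:chi} yield
\begin{equation*}
|B_{ki}|=|\chi_k(M_{ki})|\le2M_{ki}^2\le16E_{ki}^2+4(\mb E\mb B)_{ki}^2.
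\end{equation*}
The matrix with entries $E_{ki}^2$ has row and column sums $\sigma^2\le b$. The matrix with entries $(\mb E\mb B)_{ki}^2$ has row sums at most $\sigma^2\|\mb B\|^2$ and column sums at most $b^2\beta^2$. Since $|B_{ii}|\le1$, (F1) implies
\begin{equation*}
\|\mb B\|\le1+16b+4\sigma b\beta\|\mb B\|\le1+16b+\tfrac12\|\mb B\|.
\end{equation*}
Hence $\|\mb A\|\le2+\|\mb B\|\le36b$, and the remaining claims follow from \eqref{eq:E}.
\end{proof}

Individual entries of $\mb M$ need not be small. The next lemma controls a sparse random sum after its largest term has been removed.

\begin{lemma}\label{lemma:largest}
Let $\sum_i\beta_i^2\le R^2$, and let $z_1,\ldots,z_r\in\{0,1\}$ be independent with mean $q\in(0,1)$. Let $X$ be the term $\beta_iz_i$ of largest modulus, with ties broken by a fixed order, and put
\begin{equation*}
Y:=\sum_i\beta_i(z_i-q)-X,\qquad Z:=\sum_i\beta_i^2z_i-X^2.
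\end{equation*}
Then $\E(X^2Y^2+Y^4+Z^2)\le51q^2R^4$.
\end{lemma}
\begin{proof}
Sort the $\beta_i$ by decreasing modulus and append infinitely many zeros, with further independent $z_i$. Let $I$ be the first index with $z_I=1$, so that $X=\beta_I$. Since $I$ is geometric, we have $\mathbb P(I=i)\le\min\{q,1/i\}$ and $\E I^2\le2/q^2$. In particular,
\begin{equation*}
\E\beta_I^2\le qR^2,\qquad\E(I\beta_I^2)\le R^2.
\end{equation*}
Conditionally on $I=i$,
\begin{equation*}
Y=\sum_{j>i}\beta_j(z_j-q)-q\sum_{j\le i}\beta_j.
\end{equation*}
The last term has modulus at most $q\sqrt i\,R$. The first sum is centered, with second moment at most $qR^2$ and fourth moment at most $3q^2R^4+q\beta_i^2R^2$. Therefore
\begin{align*}
\E(X^2Y^2)&\le qR^2\,\E\beta_I^2+q^2R^2\,\E(I\beta_I^2)\le2q^2R^4,\\
\E Y^4&\le8\big(3q^2R^4+qR^2\,\E\beta_I^2+q^4R^4\,\E I^2\big)\le48q^2R^4.
\end{align*}
Finally, $\sum_{j\ne i}\beta_j^2z_j\ge Z$ for every $i$. Hence $Z^2\le\sum_{i\ne j}\beta_i^2\beta_j^2z_iz_j$, which has mean at most $q^2R^4$.
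\end{proof}

These three lemmas lead to the general lower bound.

\begin{theo}\label{theo:lower}
Let $b\ge1$ and $0<\kappa<1$, and let $d_0(b,\kappa)$ be as in Lemma \ref{lemma:branches}. There are $c>0$ and $n_0$, depending only on $b$ and $\kappa$, such that every frame tensor with $n\ge n_0$, $1\le s\le bn$, coherence at most $\kappa$ and order $d\ge d_0(b,\kappa)$ has at least
\begin{equation*}
\exp\Big(c\,\frac{n\log(s+1)}{\sqrt s}\Big)
\end{equation*}
unstable real eigenlines.
\end{theo}
\begin{proof}
Let $0<\varepsilon\le\frac12$, to be fixed below, and put $q:=\varepsilon/(\sigma\sqrt r)\le\varepsilon/\sqrt s$. Let $\mb z\in\{0,1\}^r$ have independent entries with mean $q$, and set
\begin{equation*}
S:=\{i:z_i=1\},\qquad\mb a:=\mb A\mb z,\qquad\mb u:=\mb E\mb a=\mb M\mb z,\qquad\bar{\mb u}:=q\mb M\mb 1.
\end{equation*}
The constants in $O(\cdot)$ depend only on $b$. From \eqref{eq:E}, Lemma \ref{lemma:single} and $q^2\sigma^2r=\varepsilon^2$, we get
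\begin{equation}\label{eq:mom1}
\E\sum_{k,i\in S}E_{ki}^2=\varepsilon^2,\qquad\|\bar{\mb u}\|_\infty=O(\varepsilon),\qquad\sigma^2\|\bar{\mb u}\|^2=O(\varepsilon^2).
\end{equation}
Let $X_k,Y_k,Z_k$ be the variables of Lemma \ref{lemma:largest} for the $k$-th row of $\mb M$. Then $u_k=X_k+\bar u_k+Y_k$, $|X_k|\le\tau-2\gamma$, and
\begin{equation}\label{eq:mom2}
\sum_k\E(X_k^2Y_k^2+Y_k^4+Z_k^2)=O(rq^2\sigma^4)=O(\varepsilon^2).
\end{equation}

We next estimate the residual $\boldsymbol\Delta:=\Phi_S(\mb a)-\mb a$. If $k\notin S$, then $a_k=\sum_{i\in S}\chi_k(M_{ki})$, and \eqref{eq:chi} gives
\begin{align*}
|\Delta_k|&\le|\chi_k(u_k)-\chi_k(X_k)|+2Z_k\\
&\le4\big(|X_k|+|\bar u_k+Y_k|\big)|\bar u_k+Y_k|+2Z_k.
\end{align*}
Thus $\Delta_k^2=O(\bar u_k^2+X_k^2Y_k^2+Y_k^4+Z_k^2)$. If $k\in S$, then $a_k=\psi_k(M_{kk})+\sum_{i\in S\setminus\{k\}}\chi_k(M_{ki})$, so that
\begin{equation*}
|\Delta_k|\le3\Big|\sum_{i\ne k}M_{ki}z_i\Big|+2\sum_{i\ne k}M_{ki}^2z_i.
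\end{equation*}
The right-hand side is independent of $z_k$ and has second moment $O(q\sigma^2+\bar u_k^2)$. The indices in $S$ therefore contribute $O(q^2\sigma^2r+\|\bar{\mb u}\|^2)$ to $\E\|\boldsymbol\Delta\|^2$. With \eqref{eq:mom1} and \eqref{eq:mom2}, we arrive at
\begin{equation}\label{eq:mom3}
\sigma^2\,\E\|\boldsymbol\Delta\|^2=O(\varepsilon^2).
\end{equation}

By \eqref{eq:mom1}--\eqref{eq:mom3} and Markov's inequality, we can fix $\varepsilon=\varepsilon(b,\gamma)$ such that with probability at least $\frac34$,
\begin{equation*}
\|\mb E_{SS}\|\le\eta,\qquad\max_k|\bar u_k+Y_k|\le\gamma,\qquad K\sigma\|\boldsymbol\Delta\|\le\gamma.
\end{equation*}
We have $qr=\varepsilon\sqrt{nr/s}\ge\varepsilon\sqrt n$. For large $n$, Chebyshev's inequality thus gives $|S|\ge qr/2\ge2$ with probability at least $\frac34$. If both events occur, Lemma \ref{lemma:contraction}(i) and \eqref{eq:E} yield
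\begin{equation*}
\|\mb E\mb a^S\|_\infty\le\|\mb u\|_\infty+\sigma\|\mb a^S-\mb a\|\le(\tau-\gamma)+\gamma=\tau.
\end{equation*}
By Lemma \ref{lemma:contraction}(ii), each such $S$ gives its own unstable eigenline. These sets have total probability at least $\frac12$, and each has probability at most $q^{qr/2}$. So there are at least $\frac12q^{-qr/2}$ of them. The claim follows from $qr\ge\varepsilon n/\sqrt s$ and $1/q\ge\sqrt{s+1}$.
\end{proof}

\subsection{Special case of even order}
For even $d$, the scalar equation has large solutions of both signs. This symmetry allows all frame coefficients to be large at the same time.

\begin{theo}\label{theo:even}
For every even $d\ge4$ there is $c_d>0$ such that every frame tensor of order $d$ with $1\le s\le c_dn/\log n$ has at least $2^{r-2}$ unstable real eigenlines.
\end{theo}
\begin{proof}
Let $\omega_0$ be the local inverse of $y\mapsto y^p-y$ with $\omega_0(0)=1$, so that $\omega_0'(0)=\frac1{p-1}$. Choose $\tau\in(0,1)$, now depending only on $d$, such that $\frac1p\le\omega_0'\le1$ on $[-2\tau,2\tau]$. Interpolating between $\omega_0'$ and $\frac1{p-1}$ with a cutoff function, we extend $\omega_0|_{[-\tau,\tau]}$ to a smooth function $\omega$ on $\R$ with $\frac1p\le\omega'\le1$, and with $\omega'=\frac1{p-1}$ outside $[-2\tau,2\tau]$. The functions $\omega_k(u):=\theta_k\omega(u/\theta_k)$ satisfy
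\begin{equation*}
\omega_k'\ge1/p,\qquad|\omega_k''|\le C,\qquad|\omega_k(u)+\omega_k(-u)|\le C
\end{equation*}
on $\R$, with $C=C(d)$. For $|u|\le\tau$, the number $y=\omega_k(u)$ satisfies
\begin{equation}\label{eq:omega}
y>0,\qquad\lambda_ky^p-y=u,\qquad p\lambda_ky^{p-1}\ge2.
\end{equation}

For $\mb z\in\{\pm1\}^r$, the map $\Omega_{\mb z}(\mb u):=(z_k\omega_k(z_ku_k))_k$ is the gradient of a strongly convex function. Hence there is a unique $\mb u(\mb z)\in\ker\mb V$ with $\mb Q\,\Omega_{\mb z}(\mb u(\mb z))=\mb 0$. By uniqueness, $\mb u(-\mb z)=-\mb u(\mb z)$.

Fix $\mb z$, and let $\mb D=\mb Q\mb D$ be the matrix with columns $\mb u(\mb z^{(i)})-\mb u(\mb z)$. The maps $\Omega_{\mb z^{(i)}}$ and $\Omega_{\mb z}$ differ only in the $i$-th coordinate, and there by at most $C$. So for some $|\delta_i|\le C$,
\begin{equation}\label{eq:flip}
\mb Q\big(\Omega_{\mb z}(\mb u(\mb z^{(i)}))-\Omega_{\mb z}(\mb u(\mb z))+\delta_i\mb e_i\big)=\mb 0.
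\end{equation}
Taking the inner product with $\mb D\mb e_i$ gives
\begin{equation*}
\tfrac1p\|\mb D\mb e_i\|^2\le C|\langle\mb Q\mb e_i,\mb D\mb e_i\rangle|\le C\sigma\|\mb D\mb e_i\|.
\end{equation*}
The columns of $\mb D$ thus have norm at most $pC\sigma$.

Let $R$ be the largest row norm of $\mb D$. By Taylor's formula, \eqref{eq:flip} becomes
\begin{equation*}
\mb Q\big(\mb W\mb D+\mb B+\diag(\delta_i)\big)=\mb 0,\qquad|B_{ki}|\le CD_{ki}^2,
\end{equation*}
where $\mb W=\Omega_{\mb z}'(\mb u(\mb z))\succeq\frac1p\mb I$. On $\ker\mb V$, the operator $\mb Q\mb W$ has an inverse of norm at most $p$, so $\|\mb D\|\le p(\|\mb B\|+C)$. Moreover, $\|\mb B\|\le pC^2\sigma R$ by (F1), and $R\le\sigma\|\mb D\|$ by \eqref{eq:E}. Consequently
\begin{equation*}
R\le p^2C^2\sigma^2R+pC\sigma.
\end{equation*}
If $c_d$ is small, this gives $R\le2pC\sigma$ for every $\mb z$.

Each coordinate $u_k(\mb z)$ has mean zero. By (F2) and $\sigma^2\le c_d/\log n$,
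\begin{equation*}
\mathbb P\big(\|\mb u(\mb z)\|_\infty>\tau\big)\le2r\exp\Big({-}\frac{\tau^2}{8p^2C^2\sigma^2}\Big)\le\frac12
\end{equation*}
for small $c_d$. Take one of the at least $2^{r-1}$ remaining $\mb z$, and let $\mb y=\Omega_{\mb z}(\mb u(\mb z))$. Since $\mb Q\mb y=\mb 0$, we can write $\mb y=\mb V^\top\mb x$. As $p$ is odd, \eqref{eq:omega} shows that $\mb y$ has sign pattern $\mb z$ and that $(\lambda_ky_k^p-y_k)_k=\mb u(\mb z)\in\ker\mb V$. Hence $\T\cdot\mb x^p=\mb V\mb y=\rho\mb x$, and $\mb H\succeq2\mb I$ by \eqref{eq:H}. Each line arises from at most two sign patterns.
\end{proof}

\section{Frame tensors with few eigenpairs}\label{sec:upper}
From now on $d$ is odd, so $p$ is even.

\subsection{Generic theory}
We say that a frame has an \emph{apex} if $\langle\mb v_1,\mb v_k\rangle=\alpha$ for all $k\ge2$.

\begin{ex}\label{ex:apex}
\begin{enumerate}[(i)]
\item Every equiangular frame has an apex after the signs of some of its vectors are changed.
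\item Let $\mb w_2,\ldots,\mb w_r$ be a unit-norm tight frame for $\mb e_1^\perp\cong\R^{n-1}$ with sum zero, and put
\begin{equation}\label{eq:cone}
\mb v_1:=\mb e_1,\qquad\mb v_k:=\alpha\mb e_1+\sqrt{1-\alpha^2}\,\mb w_k,\quad2\le k\le r.
\end{equation}
Then $\mb V\mb V^\top$ acts by $1+(r-1)\alpha^2=\rho$ on $\mb e_1$ and by $(1-\alpha^2)\frac{r-1}{n-1}=\rho$ on $\mb e_1^\perp$. By (F5), frames with an apex therefore exist for all $n\ge3$ and $s\ge3$.
\end{enumerate}
\end{ex}

Taking the inner product of the eigenvector equation with an apex gives
\begin{equation}\label{eq:apex}
\mu y_1=\lambda_1y_1^p+\alpha\sum_{k\ge2}\lambda_ky_k^p.
\end{equation}
All terms on the right are nonnegative, which limits the number of large coefficients.

\begin{lemma}\label{lemma:apex}
Let $\T$ be a frame tensor of odd order whose frame has an apex, and let $\mu>0$. Every real eigenline contains exactly one eigenvector with eigenvalue $\mu$. This vector satisfies
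\begin{equation*}
0<y_1\le(\mu/\lambda_1)^{1/(p-1)},\qquad\sum_{k=1}^r\lambda_ky_k^p\le\frac{\mu y_1}\alpha.
\end{equation*}
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:apex} is positive for $\mb x\ne\mb 0$, so no eigenvalue vanishes. Scaling $\mb x$ by $t$ multiplies its eigenvalue by the odd power $t^{p-1}$, which proves the first claim. The inequalities follow from \eqref{eq:apex} and $\alpha\le1$.
\end{proof}

For real $m>0$ and $\xi=m/(m+r)$, we have
\begin{equation}\label{eq:binom}
\sum_{j\le m}\binom rj\le\xi^{-m}(1+\xi)^r\le e^m\Big(1+\frac rm\Big)^m.
\end{equation}
We will apply this with $m$ a constant multiple of $1/\alpha$. If $s\le bn$, then
\begin{equation}\label{eq:alpha}
\frac n{\sqrt s}\le\frac1\alpha\le\sqrt{2b}\,\frac n{\sqrt s},\qquad r\alpha\le2b\sqrt s.
\end{equation}
To bound the number of eigenvectors with a given set of large coefficients, we average over the weights, as in a Kac--Rice argument.

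\begin{theo}\label{theo:upper}
Let $d\ge3$ be odd, $b\ge1$ and $0<\delta\le\frac12$. Fix a frame with an apex and $1\le s\le bn$, and let the weights be independent and uniform on $[1-\delta,1]$. Then, with $C=C(b,d)$,
\begin{equation*}
\E N(\T)\le\exp\Big(C\,\frac n{\sqrt s}\log\frac{s+1}\delta\Big).
\end{equation*}
\end{theo}
\begin{proof}
The level sets of $N(\T)$, as a function of the weights, are semialgebraic, so the expectation is defined. Define $t\in(0,1)$ by $2p\rho t^{p-1}=1$. Represent each eigenline by its eigenvector with eigenvalue $1$, and attach to it the set $S:=\{k:|y_k|>t\}$. Lemma \ref{lemma:apex} gives $\sum_k\lambda_ky_k^p\le2/\alpha$, and hence
\begin{equation*}
|S|\le m:=\frac4{\alpha t^p}.
\end{equation*}

Fix a set $S$ of size $j\le m$ and the weights outside $S$. Let $\pi$ be the nearest point map from $\R$ onto $[-t,t]$. For $\mb a\in\R^S$, consider the equation
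\begin{equation*}
\mb y=\sum_{k\in S}a_k\,\mb G\mb e_k+\sum_{k\notin S}\lambda_k\pi(y_k)^p\,\mb G\mb e_k.
\end{equation*}
Its right-hand side is Lipschitz in $\mb y$ with constant $\rho pt^{p-1}=\frac12$, and in $\mb a$ with constant $\rho$. It therefore has a unique solution $\mb y(\mb a)$, which is $2\rho$-Lipschitz in $\mb a$. For $S=\emptyset$ the solution is zero, so we may assume $j\ge1$. On the open set
\begin{equation*}
U:=\Big\{\mb a\in(0,\infty)^S:\sum_{k\in S}a_k<\frac3\alpha,\ |y_k(\mb a)|>t\text{ for all }k\in S\Big\},
\end{equation*}
define the locally Lipschitz map $\Lambda(\mb a):=(a_k/y_k(\mb a)^p)_{k\in S}$.

An eigenvector with set $S$ gives a point $\mb a=(\lambda_ky_k^p)_{k\in S}$ of $U$ with $\mb y(\mb a)=\mb y$ and $\Lambda(\mb a)=\lambda_S$. So there are at most $\#\Lambda^{-1}(\lambda_S)$ such eigenvectors. At almost every $\mb a$ with $\Lambda(\mb a)\in[0,1]^S$, the quotient rule gives
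\begin{equation*}
\|\Lambda'(\mb a)\|\le t^{-p}+\frac pt\cdot2\rho=2t^{-p}.
\end{equation*}
By (F3),
\begin{equation*}
\int_{[1-\delta,1]^S}\#\Lambda^{-1}(\lambda_S)\,\mathrm d\lambda_S\le(2t^{-p})^j\,\frac{(3/\alpha)^j}{j!}\le\frac{(2m)^j}{j!}\le e^{2m}.
\end{equation*}
We divide by $\delta^j$, average over the other weights and sum over $S$. This yields $\E N(\T)\le\delta^{-m}e^{2m}\sum_{j\le m}\binom rj$. Since $t^{-p}$ is bounded in terms of $b$ and $d$, the claim follows from \eqref{eq:binom} and \eqref{eq:alpha}.
\end{proof}

\subsection{Special case of equal weights}
An average says nothing about one prescribed choice of weights. For equal weights we use an explicit frame built from regular simplices. Let $n-1=s(\ell-1)$ with an integer $\ell\ge2$, so that $r=1+s\ell$ and $\alpha^2=1/(n\ell)$. Split $\mb e_1^\perp$ into $s$ orthogonal subspaces of dimension $\ell-1$, and take the $\ell$ vertices of a centered regular simplex on the unit sphere of each. Use these as the vectors $\mb w_k$ in \eqref{eq:cone}. The indices $2,\ldots,r$ are thereby divided into $s$ \emph{blocks} of size $\ell$. Within a block we use convexity of a scalar polynomial, in the spirit of \cite[Section 3.1]{CRS22}.

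\begin{theo}\label{theo:equal}
Let $d\ge3$ be odd and $n\ge17$, and let $s\ge3$ divide $n-1$. For the frame just described, $\T=\sum_k\mb v_k^{\otimes d}$ satisfies $N(\T)\le\exp(Cn\log s/\sqrt s)$ with $C=C(d)$.
\end{theo}
\begin{proof}
Represent each eigenline by its eigenvector with eigenvalue $\rho$, and let $g(t):=t^p-t$. Since $\rho\mb x=\mb V\mb y$, the eigenvector equation says that $(g(y_k))_k\in\ker\mb V$. This kernel has the basis $\sum_{k\in J}\mb e_k-\ell\alpha\mb e_1$, where $J$ runs through the blocks, and $\mb y$ is orthogonal to it. With $\xi:=\ell\alpha y_1$, there are thus numbers $\nu_J$ such that
\begin{equation}\label{eq:block}
g(y_k)=\nu_J\quad(k\in J),\qquad\sum_{k\in J}y_k=\xi,\qquad g(y_1)+\ell\alpha\sum_J\nu_J=0.
\end{equation}
We have $\rho<\ell/(\ell-1)\le2$. By Lemma \ref{lemma:apex}, $0<y_1\le\rho$ and $\sum_ky_k^p\le4/\alpha$. Moreover,
\begin{equation*}
(\ell\alpha\rho)^2=\frac{\ell\rho^2}n<\frac1s\Big(\frac\ell{\ell-1}\Big)^3\le1,
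\end{equation*}
because either $\ell\ge4$ and $s\ge3$, or $\ell\le3$ and $s\ge8$. So $0<\xi\le\ell\alpha\rho<1$.

Consider a block $J$ on which $\mb y$ is not constant. Since $g$ is strictly convex, $\mb y$ takes exactly two values $t_1>t_2$ there. If $\nu_J\le0$, both lie in $[0,1]$ and
\begin{equation*}
1=\frac{t_1^p-t_2^p}{t_1-t_2}\le(t_1+t_2)^{p-1}\le\xi^{p-1},
\end{equation*}
which is impossible. Hence $\nu_J>0$.

For $\nu>0$, denote the two roots of $g=\nu$ by $A(\nu)>1$ and $-B(\nu)<0$. Both are analytic in $\nu$. From $A^p-B^p=A+B$ we obtain $A>B$ and
\begin{equation*}
(A^{p-1}-B^{p-1})(A+B)=A^p-B^p+AB(A^{p-2}-B^{p-2})\ge A+B.
\end{equation*}
Thus $1/A'=pA^{p-1}-1\ge pB^{p-1}+1=1/B'$, with strict inequality if $p>2$. If the value $A$ occurs $j$ times in the block, $1\le j<\ell$, then the block sum is
\begin{equation*}
\xi_j(\nu):=jA-(\ell-j)B=j(A-B)-(\ell-2j)B.
\end{equation*}
If $2j>\ell$, then $\xi_j>A>1$. If $2j=\ell$ and $p=2$, then $\xi_j=j\ge1$. These cases do not occur. In all other cases $\xi_j'<0$ and $\xi_j(0+)=j\ge1$. As $\nu\to\infty$, we have $\xi_j\to-\infty$ if $2j<\ell$. If $2j=\ell$ and $p>2$, then $\xi_j\to0$, because $A-B\le2A^{2-p}$. It follows that $\nu_J=\nu_j(\xi)$, where the inverse function $\nu_j$ is analytic, positive and decreasing on $(0,1)$. On a constant block we have $y_k=\xi/\ell<1$ and $\nu_J=\nu_0(\xi):=g(\xi/\ell)$.

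The set $S:=\{k\ge2:y_k>1\}$ has at most $m:=4/\alpha$ elements, and $S$ and $\xi$ together determine $\mb y$. If $S=\emptyset$, then $\mb x$ is a multiple of $\mb v_1$. Otherwise, by \eqref{eq:block}, $\xi$ is a zero of
\begin{equation*}
\xi\mapsto g\Big(\frac\xi{\ell\alpha}\Big)+\ell\alpha\sum_J\nu_{|S\cap J|}(\xi).
\end{equation*}
This function is analytic on $(0,1)$ and positive near $0$, so it has finitely many zeros in $(0,\ell\alpha\rho]$. Hence $N(\T)$ is finite.

For a given $S$, the vector $\mb y$ depends linearly on $y_1$ and on one value for each block that meets $S$. The corresponding eigenvectors thus lie in a subspace of dimension at most $m+1$. There the system $\T\cdot\mb x^p=\rho\mb x$ has finitely many real solutions, hence at most $p(2p-1)^m$ by (F4). We sum over $S$ and use \eqref{eq:binom} and \eqref{eq:alpha}.
\end{proof}

\section{Sharpness analysis}\label{sec:sharp}
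\subsection{The least number of eigenlines}
The bounds of the last two sections match.

\begin{theo}\label{theo:main}
There is an absolute constant $\kappa_0>0$, and for each $0<\kappa<1$ there are $d_0(\kappa)$, $n_0(\kappa)$ and $c(\kappa)>0$, with $d_0(\kappa)=3$ for $\kappa\le\kappa_0$, such that the following holds. If $d\ge d_0(\kappa)$ is odd, $n\ge n_0(\kappa)$ and $3\le s\le\kappa n$, then
\begin{equation*}
c(\kappa)\,\frac{n\log s}{\sqrt s}\le\log N_d(n,s)\le C(d)\,\frac{n\log s}{\sqrt s}.
\end{equation*}
The lower bound also holds for the number of unstable eigenlines. If $s$ divides $n-1$, both bounds hold for the minimum over frame tensors with equal weights.
\end{theo}
\begin{proof}
By \eqref{eq:coh}, every frame with $s\le\kappa n$ has coherence at most $\kappa$. So Theorem \ref{theo:lower} with $b=1$ gives the lower bound, with $\kappa_0=\kappa_0(1)$. For the upper bound, apply Theorem \ref{theo:upper} with $\delta=\frac12$ to a frame from Example \ref{ex:apex}(ii), and choose weights for which $N(\T)$ does not exceed its mean. The last claim follows from Theorem \ref{theo:equal}.
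\end{proof}

For equiangular frames, any bounded redundancy and any odd order are allowed.

\begin{coro}\label{coro:etf}
Let $d\ge3$ be odd and $b\ge1$. Fix an equiangular frame with $1\le s\le bn$, where $n$ is large enough in terms of $b$. The minimum of $N(\T)$ over all signs of the frame vectors and all weights in $[\frac12,1]$ is $\exp(\Theta(n\log(s+1)/\sqrt s))$, with constants depending only on $b$ and $d$.
\end{coro}
\begin{proof}
For all signs, the coherence is $\alpha\le n^{-1/2}\le\kappa_0(b)$. Apply Theorem \ref{theo:lower}, Example \ref{ex:apex}(i) and Theorem \ref{theo:upper}.
\end{proof}

For equiangular frames of $2n$ vectors, this minimum is $\exp(\Theta(\sqrt n\log n))$.

\subsection{Tensors with a single eigenline}
Finally, we show that the lower bound in Theorem \ref{theo:main} fails at redundancy two, and also for unrestricted positive weights. Call a form $f$ of odd degree $d$ on $\R^m$ \emph{simple along} $\mb w\in\R^m$ if $\partial_{\mb w}f>0$ on $\R^m\setminus\{\mb 0\}$, and if $f$ has exactly two critical points on the unit sphere, both nondegenerate. This property is stable under small changes of the coefficients. If the energy $\sum_k\lambda_k\langle\mb v_k,\mb x\rangle^d$ is simple, then $N(\T)=1$.

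\begin{lemma}\label{lemma:simple}
Let $f$ be simple along $\mb w$ on $\R^m$, and let
\begin{equation*}
f_\varepsilon(\mb x,t)=f(\mb x)+\varepsilon h(\mb x,t)+O(\varepsilon^2)
\end{equation*}
be forms of degree $d$ on $\R^{m+1}$, with the error understood coefficientwise. If $\partial_{\mb w}h(\mb 0,1)>0$, then $f_\varepsilon$ is simple along $(\mb w,0)$ for all small $\varepsilon>0$.
\end{lemma}
\begin{proof}
We work on the unit sphere of $\R^{m+1}$. Since $\partial_{\mb w}h$ is even, there is $c>0$ such that
\begin{equation*}
\partial_{\mb w}f_\varepsilon\ge c(\|\mb x\|^p+\varepsilon)
\end{equation*}
on the two caps $\|\mb x\|\le\delta$, for all small $\delta$ and $\varepsilon$. At a critical point in these caps, Euler's identity gives
\begin{equation*}
\partial_{\mb w}f_\varepsilon=d\cdot f_\varepsilon\cdot\langle\mb w,\mb x\rangle\le C\delta(\|\mb x\|^p+\varepsilon).
\end{equation*}
We fix a small $\delta<c/C$, so that the caps contain no critical point.

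Outside the caps, $\partial_{\mb w}f_\varepsilon>0$ for small $\varepsilon$. A critical point of $f_0$ with $\mb x\ne\mb 0$ satisfies $(\nabla f(\mb x),0)=\nu(\mb x,t)$. As $\nabla f(\mb x)\ne\mb 0$, we get $\nu\ne0$ and $t=0$. These points are therefore the two critical points of $f$. They remain nondegenerate, since the spherical Hessian only acquires the additional eigenvalue $-\nu$. By the implicit function theorem and compactness, $f_\varepsilon$ has exactly two critical points outside the caps, and both are nondegenerate.
\end{proof}

\begin{theo}\label{theo:one}
Let $d\ge3$ be odd and $n\ge2$.
\begin{enumerate}[(i)]
\item There are two orthonormal bases of $\R^n$ whose union, with equal weights, generates a tensor with $N(\T)=1$. In particular, $N_d(n,n)=1$.
\item For every frame with an apex, there are positive weights such that $N(\T)=1$.
\end{enumerate}
\end{theo}
\begin{proof}
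(i) By induction on $m$, we construct orthonormal bases $(\mb v_k)$ and $(\mb v_k')$ of $\R^m$ whose joint energy is simple along $\mb e_1$, and for which $\langle\mb v_1',\mb e_1\rangle>0$. For $m=1$, take $\mb v_1=\mb v_1'=\mb e_1$. To pass to $m+1$, add $\mb e_{m+1}$ to the first basis. In the second basis, replace $\mb v_1'$ by the two vectors
\begin{equation*}
\cos\varepsilon\,\mb v_1'+\sin\varepsilon\,\mb e_{m+1},\qquad\sin\varepsilon\,\mb v_1'-\cos\varepsilon\,\mb e_{m+1}.
\end{equation*}
Since $d$ is odd, the terms $t^d$ and $(-t)^d$ cancel at $\varepsilon=0$. The new energy has the form required in Lemma \ref{lemma:simple}, with
\begin{equation*}
h(\mb x,t)=d\big(\langle\mb v_1',\mb x\rangle^pt+t^p\langle\mb v_1',\mb x\rangle\big),\qquad\partial_{\mb e_1}h(\mb 0,1)=d\langle\mb v_1',\mb e_1\rangle>0.
\end{equation*}
A small $\varepsilon$ completes the step. The union of two orthonormal bases is a frame, and every tensor has at least one real eigenline, so $N_d(n,n)=1$.

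(ii) Start with $\langle\mb v_1,\mb x\rangle^d$ and add the other vectors one at a time, each with a sufficiently small weight $\varepsilon$. We claim that the energy stays simple along $\mb v_1$ on the span of the vectors used so far. If $\mb v_k$ lies in the previous span, this follows from stability. Otherwise, let $\mb e$ be a unit normal of the previous span within the new one. Lemma \ref{lemma:simple} applies with $h=\langle\mb v_k,\cdot\rangle^d$, because $\partial_{\mb v_1}h(\mb e)=d\alpha\langle\mb v_k,\mb e\rangle^p>0$.
\end{proof}

\section{Conclusion}
In odd order, the exponential number of real eigenvectors of the regular simplex tensor does not carry over to general tight frames, even when the redundancy tends to one. In the range of Theorem \ref{theo:main}, the number that can be guaranteed is $\exp(\Theta(n\log s/\sqrt s))$. This is still superpolynomial, and the eigenvectors we construct are unstable. Within this range, the questions raised in \cite{CRS22} thus have a uniform answer: every frame tensor has eigenvectors with a repelling direction, and none has only its generators as eigenvectors.

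Three cases remain open. For a fixed small odd order, such as $d=3$, we do not know at which redundancy between $1+\kappa_0$ and $2$ the lower bound first fails. For exactly equal weights, we have proved the upper bound only when $s$ divides $n-1$, and not for general equiangular frames. In even order, Theorem \ref{theo:even} stops at $s=c_dn/\log n$, and it would be interesting to know whether an exponential lower bound holds up to a fixed redundancy greater than one.

\end{document}
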